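# Implicit Bias of Incremental Adam on Gaussian Data: One Permutation Selects the Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, SGD maximizes the $\ell_2$-margin and full-batch Adam maximizes the $\ell_\infty$-margin. For per-sample Adam, Baek et al. (2026) derived a data-dependent fixed-point description from a proxy for the limit $\beta_2\to1$. None of these descriptions involves the order of the examples. We prove that at fixed momentum parameters no order-free description exists, even for typical data. We consider $N$ Gaussian examples with polynomially many features, covariance $\Sigma$ and arbitrary labels, visited cyclically in batches of any size $b=o(N)$. If the effective dimension $\operatorname{tr}\Sigma/\|\Sigma\|$ is $o(N\log(N/b))$, then every sufficiently spread-out classifier on the high-variance features can be selected by a single permutation. Under that permutation, from every initialization, Adam fits the training set and eventually agrees with the chosen classifier on a $1-o(1)$ fraction of test inputs. The threshold is sharp: far above it, every permutation agrees with a given target on about half of the test inputs. We also identify the limiting classifier for each order, and for $b=1$ we prove directional convergence without assumptions on the trajectory.

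## 1 Introduction

When many classifiers fit a training set, the optimizer decides which one is returned. The theory of *implicit bias* tries to predict this choice from the data. For linear classification with an exponentially tailed loss, gradient descent finds the $\ell_2$-max-margin direction (Soudry et al., 2018). So does SGD with a small step size, whatever the batch size and the order within epochs (Nacson et al., 2019).

Adam (Kingma & Ba, 2015) is more delicate. With full batches it maximizes the $\ell_\infty$-margin (Zhang et al., 2024). Baek et al. (2026) showed that this fails for *incremental Adam*, which visits one example per step in a fixed cycle. They replaced it by a proxy for $\beta_2\to1$ and, assuming directional convergence, described the limit of the proxy by a self-consistent Mahalanobis margin problem. They left open the actual algorithm at fixed $\beta_2<1$, as well as larger batches.

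One might expect the answer to be another margin problem, in which the order of the examples is a small correction.

> *Does the training set determine, even approximately, the classifier that mini-batch Adam learns?*

We show that it does not. On a typical, correctly labeled Gaussian sample, one fixed order leads to test error near $0$ and another to test error near $1$. Both runs reach zero training error. The order is chosen once, so it carries at most $N\log_2(N/b)$ bits however long training lasts. We show that it can control a number of features proportional to this bound.

Our contributions are the following.

- For all $\beta_1<\sqrt{\beta_2}<1$, all batch sizes $b<N$ and all orders, we prove loss convergence and give an explicit approximation of the limiting classifier on overparameterized Gaussian data. For $b=1$ we also prove directional convergence (Section 3).
- Below effective dimension $N\log(N/b)$, we prove that one permutation can select any spread-out target, whatever the labels (Section 4).
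- We prove that this threshold is optimal up to constants (Section 5).

## 2 How Does the Order Enter an Epoch of Adam?

**Notation.** We write $[N]=\{0,\dots,N-1\}$ and $\operatorname{osc}z=\max_iz_i-\min_iz_i$. The $k$-th entry of $v$ is $v[k]$ or $v_k$. Also, $\langle u,w\rangle_\Sigma=u^\top\Sigma w$, with associated norm $\|\cdot\|_\Sigma$. The positive constants $c,C$ depend only on $\beta_1,\beta_2$ and may change between occurrences.

**Algorithm.** Let $N=nb$ with $n\ge2$. An *order* $\pi$ is a permutation of $[N]$, cut into consecutive batches $B_0,\dots,B_{n-1}$ of size $b$. Batch indices are read modulo $n$. We identify orders that give the same sequence of batches, so there are at most $n^N$ orders. Starting from $m_{-1}=v_{-1}=0$, `Inc-Adam` iterates
$$
g_t=\frac1b\sum_{i\in B_t}\ell'(y_i\langle w_t,x_i\rangle)\,y_ix_i,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,
$$
$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}} .
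$$
Operations are entrywise and $0/0=0$. As in Zhang et al. (2024) and Baek et al. (2026), there is no stability constant.

**Problem Settings.** The loss is $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$, and $\mathcal L(w)=\frac1N\sum_i\ell(y_i\langle w,x_i\rangle)$. The labels $y\in\{\pm1\}^N$ are arbitrary and may depend on the features. The following assumptions are in force throughout.

**Assumption 2.1 (Gaussian features).** $x_i=\Sigma^{1/2}\xi_i$ with independent $\xi_i\sim\mathcal N(0,I_d)$, where $\Sigma=\operatorname{diag}(\sigma_k^2)$, $\sigma_k>0$ and $\max_k\sigma_k=1$.

**Assumption 2.2 (Polynomial overparameterization).** $\|\sigma\|_1^2/\|\sigma\|_2^2\ge N^{18}$, and $N$ exceeds a constant depending on $\beta_1,\beta_2$.

**Assumption 2.3 (Hyperparameters).** $0\le\beta_1<\sqrt{\beta_2}<1$. The learning rates are positive, with $\eta_t\to0$, $\sum_t\eta_t=\infty$ and $\eta_{t+1}/\eta_t\to1$.

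Assumption 2.2 asks for many features, but they may be weak, so the *effective dimension* $\operatorname{tr}\Sigma$ can be small (Example 4.3). Assumption 2.3 covers $\eta_t=\eta(t+2)^{-a}$ for $a\in(0,1]$. It also covers bias correction, which can be absorbed into $\eta_t$.

Given $(\pi,y)$, a *run* means `Inc-Adam` with any initialization, either loss and any such schedule. We compare classifiers on a fresh input $x\sim\mathcal N(0,\Sigma)$:
$$
\operatorname{dis}(w,u)=\mathbb P_x\big(\operatorname{sign}\langle w,x\rangle\ne\operatorname{sign}\langle u,x\rangle\big)=\frac1\pi\arccos\frac{\langle w,u\rangle_\Sigma}{\|w\|_\Sigma\|u\|_\Sigma}.
$$

**The Frozen Epoch.** Following Baek et al. (2026, Proposition 2.5), we consider an epoch in which the gradients are frozen. For $\gamma\in\mathbb R^q$, extended periodically, put
$$
M_t=(1-\beta_1)\sum_{s\ge0}\beta_1^s\gamma_{t-s},\qquad V_t=(1-\beta_2)\sum_{s\ge0}\beta_2^s\gamma_{t-s}^2,\qquad f(\gamma)=\sum_{t\in[q]}\frac{M_t}{\sqrt{V_t}} .
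$$
For $\gamma\neq0$, collecting the coefficient of each $\gamma_t$ gives
$$
f(\gamma)=\sum_{t\in[q]}\operatorname{sign}(\gamma_t)\,p_t,\qquad p_t=|\gamma_t|P_t,\qquad P_t=(1-\beta_1)\sum_{s\ge0}\beta_1^sV_{t+s}^{-1/2}. \tag{1}
$$
Since $V_{t+s}\ge(1-\beta_2)\beta_2^s\gamma_t^2$, we have
$$
0\le p_t\le\Gamma:=\frac{1-\beta_1}{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})}.
$$
The weight $p_t$ depends only on magnitudes, mostly those of nearby batches. This is where the order enters.

**Definition 2.4.** For an order $\pi$ and labels $y$, let $\gamma_{tk}=b^{-1/2}\sum_{i\in B_t}y_i\xi_i[k]$. Define $F^{\pi,y}\in\mathbb R^d$ by $F^{\pi,y}[k]=f(\gamma_{0k},\dots,\gamma_{n-1,k})$.

For each fixed $(\pi,y)$, the $\gamma_{tk}$ are independent standard Gaussians.

## 3 Warmup: The Limit for a Given Order

The vector $F^{\pi,y}$ is the displacement in a frozen epoch when all examples have the same margin. We first show that it describes the long-run behavior of Adam. Let $\bar w_t=nw_t/\sum_{s<t}\eta_s$.

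**Theorem 3.1.** With probability at least $1-e^{-cN}$, the following hold for all orders, all labels and all runs.

(a) $\mathcal L(w_t)\to0$.

(b) $\limsup_{t\to\infty}\|\bar w_t-F^{\pi,y}\|_\Sigma^2\le Cn\,(N+\operatorname{tr}\Sigma/N)$.

(c) If $b=1$, then $\bar w_t$ converges to a nonzero vector $w^{\pi,y}$ that does not depend on the run, and $\|w^{\pi,y}-F^{\pi,y}\|_\infty\le N^{-3}$.

The proof, in Appendix A, does not look for a margin problem. It shows that the expected velocity of each margin is an average of power means of exponentiated margin differences. The power mean inequality then gives a Lyapunov function that forces the margins to nearly equalize.

**Relation to the Proxy.** For fixed $n$, $f(\gamma)\to\sqrt n\sum_t\gamma_t/\|\gamma\|_2$ as $\beta_2\to1$. When $b=1$, this limit is order-free and is proportional to the `AdamProxy` step of Baek et al. (2026) at equal margins. Fixing $\beta_2$ and letting $N$ grow gives very different behavior, as we show next.

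## 4 One Permutation Selects the Classifier

**Theorem 4.1.** For every $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,\beta_1,\beta_2)>0$ with the following property. Suppose that
$$
N+\operatorname{tr}\Sigma\le\delta\,N\log(N/b).
$$
Then, with probability at least $1-e^{-cN}$, for every $y\in\{\pm1\}^N$ and every target $u$ satisfying
$$
\|u\|_2=1,\qquad\|u\|_\Sigma\ge\varepsilon,\qquad\|u\|_\infty^2\le\frac{\delta n}{N+\operatorname{tr}\Sigma}, \tag{2}
$$
there is an order $\pi$ under which every run satisfies
$$
\mathcal L(w_t)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}\operatorname{dis}(w_t,u)\le\varepsilon .
$$

Both $u$ and $-u$ satisfy (2). Hence any prediction made from the unordered training set, the initialization and the hyperparameters is wrong, for some order, on nearly half of the test inputs or more.

The spread condition in (2) is mild. For $b=1$ and $\operatorname{tr}\Sigma\le N$, it only asks that $\|u\|_\infty$ be below a small constant. Some such condition is needed. If $y_i=\operatorname{sign}x_i[k]$ for all $i$, then $w_t[k]$ increases under every order, so $-e_k$ cannot be approached.

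The theorem follows from Theorem 3.1 and a geometric statement about the vectors $F^{\pi,y}$.

**Proposition 4.2.** For every $\varepsilon\in(0,1)$ there are $L_0\ge1$ and $\delta_0>0$, depending on $\varepsilon,\beta_1,\beta_2$, with the following property. Let $H$ be a fixed set of $K$ coordinates, and let $L$ be an integer with
$$
L_0(1+K/N)\le L\le\delta_0\log n .
$$
There are a deterministic family $\Pi$ of at most $2^{NL}$ orders and a number $A\ge c\sqrt{nNL}$ such that, with probability at least $1-3e^{-N}$,
$$
\min_{\pi\in\Pi}\|F_H^{\pi,y}/A-u\|_2\le C\varepsilon
$$
for all $y$ and all $u\in\mathbb R^H$ with $\|u\|_2\le1$ and $\|u\|_\infty^2\le\delta_0/(bL)$. The constants $c,C$ do not depend on $\varepsilon$.

To prove it, we hold four of every five batches fixed and redistribute the examples of the others. By (1), the contribution of the fixed batches is linear in their random signs, with coefficients that depend on the redistribution. Adam's moment recursions can be inverted locally, so different redistributions give well-separated coefficients. Sudakov minoration then shows that some redistribution moves far in any required spread-out direction. A greedy combination of a bounded number of such moves reaches the target. The details are in Appendix B.

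**Example 4.3 (Strong and weak features).** Let $\Sigma=\operatorname{diag}(I_k,\frac kDI_D)$ with $D\ge\max\{k,2N^{18}\}$. Covariances of this type are standard in the study of benign overfitting (Zhou et al., 2020; Muthukumar et al., 2021). Assumption 2.2 holds and $\operatorname{tr}\Sigma=2k$. Let $N\to\infty$ with
$$
b=o(\min\{k,N\}),\qquad k=o(N\log(N/b)).
$$
Then all $2^k$ targets $u\in\{\pm k^{-1/2}\}^k\times\{0\}^D$ eventually satisfy (2). On a single sample, each of them is selected by some order.

If the labels come from one such teacher $u^*$, the targets $u^*$ and $-u^*$ give test errors $o(1)$ and $1-o(1)$. If the labels are independent coin flips, a suitable order still makes Adam learn $u^*$.

## 5 The Threshold $N\log(N/b)$ Is Sharp

**Theorem 5.1.** Fix $u\ne0$. With probability at least $1-e^{-cN}$, all orders, labels and runs satisfy
$$
\limsup_{t\to\infty}\Big|\operatorname{dis}(w_t,u)-\frac12\Big|\le C\sqrt{\frac{N\log(N/b)}{\operatorname{tr}\Sigma}}+\frac C{\sqrt N}.
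$$

The proof is in Appendix C. In Example 4.3, the best achievable disagreement with a given target therefore tends to $0$ when $k\ll N\log(N/b)$ and to $1/2$ when $k\gg N\log(N/b)$. Larger batches give little protection. Going from $b=1$ to $b=N^{0.99}$ changes the threshold only by a constant factor.

## 6 Related Work

**Implicit Bias of Adam.** The closest work is Baek et al. (2026), from which we take the problem and the frozen-epoch viewpoint. Their directional convergence theorem for `Inc-Adam` itself assumes loss convergence and concerns examples whose coordinates have equal magnitudes. Kim et al. (2026) extend the proxy to multiclass problems, random reshuffling and general batch sizes, in the limit $\beta_1,\beta_2\to1$. Li et al. (2026) prove approximate margin maximization for mini-batch steepest descent with large momentum.

Gronich & Vardi (2026) rule out convex implicit regularizers for full-batch Adam on deep linear networks with slowly decaying learning rates. Their argument uses constructed datasets on which the limit depends on the initialization. Our model is linear, our data are typical, and our conclusion holds for all initializations at once. Equal margins in high dimension are familiar from support vector machines (Muthukumar et al., 2021).

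**Effects of Data Order.** Reddi et al. (2018) used a designed periodic gradient sequence to make Adam fail on a convex problem. Shumailov et al. (2021) demonstrated attacks that only reorder clean data, and LeDoux (2026) studied ordering as an information channel experimentally. Sweeney (2026) showed that optimizer memory makes order effects first order in the learning rate over a fixed window. We study the infinite-time classifier under one repeated permutation and determine how many features that permutation can control.

## 7 Discussion and Future Work

On overparameterized Gaussian data, incremental Adam with fixed momentum parameters is governed by the *ordered* training set. Below effective dimension $N\log(N/b)$, the order can override the labels. An extension of the fixed-point theory to general $\beta_2$ must therefore keep track of the order or assume that it is random.

**Limitations.** The orders in Theorem 4.1 depend on the data and the target. We prove that they exist, but give no efficient algorithm for finding them and make no claim about random reshuffling. The results are asymptotic: the required $N/b$ is very large and grows as $\beta_2\to1$. The exponent in Assumption 2.2 is not optimized. That assumption is used only for the dynamics, and it would be interesting to treat $d$ proportional to $N$. For $b>1$ we localize all limit points but do not prove that there is only one.

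# Appendix

## A Missing Proofs in Section 3

**Notation.** Fix $(\pi,y)$. The vectors $\zeta_k=(y_i\xi_i[k])_{i\in[N]}$ are independent standard Gaussians in $\mathbb R^N$. For $z\in\mathbb R^N$ define
$$
\gamma_t(z,\zeta)=b^{-1/2}\sum_{i\in B_t}e^{-z_i}\zeta[i],\qquad F(z)[k]=f(\gamma(z,\zeta_k)),
$$
$$
G_j(z)=\frac{\sqrt b}{\|\sigma\|_1}\sum_k\sigma_k\zeta_k[j]\,F(z)[k],\qquad a(z)=\mathbb E\,G(z).
$$
The maps $F,G,a$ are bounded and are unchanged when a constant is added to all entries of $z$. Also $F(0)=F^{\pi,y}$. When $z$ is replaced by $z'$, each of $\gamma_t$, $M_t$ and $\sqrt{V_t}$ changes by at most
$$
\|e^{-z}-e^{-z'}\|_\infty\,\|\zeta\|_2. \tag{3}
$$

For a run, let $z_r=(y_i\langle w_{rn},x_i\rangle)_i$ be the margins at the start of epoch $r$, and put
$$
\tilde z_r=-\log|\ell'(z_r)|,\qquad U_r=\frac{w_{(r+1)n}-w_{rn}}{\eta_{rn}},\qquad h_r=\frac{\eta_{rn}\|\sigma\|_1}{\sqrt b}.
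$$
Then $h_r\to0$ and $\sum_rh_r=\infty$. In this appendix, $o(1)$ refers to $r\to\infty$ with the data and the run fixed.

### A.1 The Expected Margin Dynamics

**Lemma A.1.** There is a measure $\nu$ on probability vectors $\omega=(\omega_l)_{l\in\mathbb Z/n\mathbb Z}$, of total mass $a_*\le\Gamma$, such that $\kappa:=\int\omega_0\omega_{-1}\,d\nu\ge c$ and
$$
a_j(z)=\int\Big(\sum_i\omega_{ji}\,e^{-2(z_i-z_j)}\Big)^{-1/2}d\nu. \tag{4}
$$
Here $\omega_{ji}=\omega_l/b$ for $j\in B_t$ and $i\in B_{t+l}$.

*Proof.* Write $\gamma_t(z,\zeta)=\rho_tg_t$ with $\rho_t^2=b^{-1}\sum_{i\in B_t}e^{-2z_i}$. In this proof the $g_t$ denote the resulting independent standard Gaussians. For $j\in B_t$ we have $\mathbb E[\zeta[j]\mid g]=e^{-z_j}g_t/(\sqrt b\rho_t)$. By (1) and sign symmetry,
$$
a_j(z)=e^{-z_j}\,\mathbb E\big[g_t^2\,P_t(\rho g)\big].
$$
By cyclic symmetry we may take $t=0$. Let $\omega^{(s)}_l$ be the fraction of $V_s(g)$ contributed by $g_l^2$. Then $V_s(\rho g)=V_s(g)\sum_l\omega_l^{(s)}\rho_l^2$, so (4) holds with
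$$
\int\varphi\,d\nu=(1-\beta_1)\sum_{s\ge0}\beta_1^s\,\mathbb E\big[g_0^2V_s(g)^{-1/2}\varphi(\omega^{(s)})\big].
$$
The total mass is $\mathbb E[|g_0|p_0]\le\Gamma$. To bound $\kappa$ from below, keep only $s=0$ and the event $\{|g_0|,|g_{-1}|\ge1,\ V_0\le20\}$. Since $\mathbb EV_0=1$, this event has probability at least $0.1-0.05$. On it, $\omega_0$, $\omega_{-1}$ and $g_0^2V_0^{-1/2}$ are all at least $c$. ∎

Put $Q_{ji}=\int\omega_{ji}\,d\nu$. All row sums and column sums of $Q$ equal $a_*$, and $a_*\ge\kappa$. For $\theta\in\mathbb R^N$ let
$$
\mathcal E(\theta)=\frac1b\sum_{t\in[n]}\ \sum_{i\in B_t,\ i'\in B_{t-1}}(\theta_i-\theta_{i'})^2 .
$$
Any two examples are joined by a path of at most $n$ edges between consecutive batches. By Cauchy–Schwarz,
$$
\mathcal E(\theta)\ge(\operatorname{osc}\theta)^2/N. \tag{5}
$$

**Lemma A.2.** Let $W(z)=\log\sum_je^{z_j}+\frac12\log\sum_je^{-2z_j}$, which is nonnegative.

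(a) For all $z$, $\ \langle\nabla W(z),a(z)\rangle\le-\kappa N^{-2}(1-e^{-\operatorname{osc}z/2})^2$.

(b) If $\operatorname{osc}z\le2N^{-3/2}$ and $\theta\perp\mathbf 1$, then $\langle\theta,Da(z)\theta\rangle\le-\mu\|\theta\|_2^2$, where $\mu=\kappa/(4N^2)$.

*Proof.* (a) We have $\nabla W=q-\tilde q$ for the probability vectors $q_j\propto e^{z_j}$ and $\tilde q_j\propto e^{-2z_j}$. The power mean of order $-2$ is at most that of order $1/2$, so
$$
q_ja_j=\int\Big(\sum_i\omega_{ji}q_i^{-2}\Big)^{-1/2}d\nu\le\int\Big(\sum_i\omega_{ji}q_i-\sum_{i<i'}\omega_{ji}\omega_{ji'}(\sqrt{q_i}-\sqrt{q_{i'}})^2\Big)d\nu .
$$
For $j\in B_t$, keep only the pairs between $B_t$ and $B_{t-1}$. Summing over $j$ gives $\langle q,a\rangle\le a_*-\kappa\,\mathcal E(\sqrt q)$.

Next, the inequality $s^{-1/2}\ge(3-s)/2$ in (4) gives $\tilde q_ja_j\ge\frac32a_*\tilde q_j-\frac12\sum_iQ_{ji}\tilde q_i$. Hence $\langle\tilde q,a\rangle\ge a_*$. The claim follows from (5) and $\operatorname{osc}\sqrt q\ge N^{-1/2}(1-e^{-\operatorname{osc}z/2})$.

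(b) Differentiating (4) gives $(Da(z)\theta)_j=\sum_iQ_{ji}(1+e_{ji})(\theta_i-\theta_j)$ with $|e_{ji}|\le C\operatorname{osc}z$. Let $\mathcal D=\sum_{j,i}Q_{ji}(\theta_i-\theta_j)^2$. By (5) and $\theta\perp\mathbf 1$,
$$
\mathcal D\ge\kappa\,\mathcal E(\theta)\ge\kappa\|\theta\|_2^2/N^2 .
$$
Equality of the row and column sums, together with Cauchy–Schwarz, yields
$$
\langle\theta,Da(z)\theta\rangle\le-\tfrac12\mathcal D+C\operatorname{osc}z\,\|\theta\|_2\sqrt{\mathcal D}\le-\big(\tfrac12-CN^{-1/2}\big)\mathcal D\le-\tfrac14\mathcal D. \qquad∎
$$

### A.2 From Adam to the Expected Dynamics

**Lemma A.3.** Fix a run and a coordinate $k$, and shift $\tilde z_r$ so that its minimum is zero. There are numbers $\lambda_r>0$ such that, for every step $t$ of epoch $r$, the pair $(-m_t[k],\sqrt{v_t[k]})/\lambda_r$ is within $o(1)$ of the pair $(M_t,\sqrt{V_t})$ computed from $\gamma(\tilde z_r,\zeta_k)$.

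*Proof.* Let $\alpha_i(t)=|\ell'(y_i\langle w_t,x_i\rangle)|$, with $\alpha_i(t)=0$ for $t<0$. Take $\lambda_r=\sigma_kb^{-1/2}\max_i\alpha_i(rn)$. Then $-g_{t-s}[k]/\lambda_r$ differs from $\gamma_{t-s}(\tilde z_r,\zeta_k)$ by at most $e_{t,s}\|\zeta_k\|_2$, where
$$
e_{t,s}=\max_i|\alpha_i(t-s)/\alpha_i(rn)-1| .
$$
By Lemma D.1, $\|w_{t+1}-w_t\|_\infty\le\Gamma\eta_t\to0$. Also $\log|\ell'|$ is $1$-Lipschitz. Hence $e_{t,s}\to0$ for each fixed $s$, and $\sup_{t,s}e^{-\lambda s}e_{t,s}<\infty$ for every $\lambda>0$. By dominated convergence, $\sum_s\beta_1^se_{t,s}\to0$ and $\sum_s\beta_2^se_{t,s}^2\to0$. The triangle inequalities in weighted $\ell_1$ and $\ell_2$ finish the proof. ∎

**Lemma A.4.** Let $\delta_N=CN^{-7}$ with $C$ large enough. With probability at least $1-e^{-N}$, for all $(\pi,y)$ we have $\sup_z\|G(z)-a(z)\|_\infty\le\delta_N$, and every run satisfies
$$
\|z_{r+1}-z_r-h_ra(\tilde z_r)\|_\infty\le\delta_Nh_r\quad\text{for all large }r .
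$$

*Proof.* Let $\mathcal Z$ be the set of $z'$ with $\min_iz_i'=0$ for which every $e^{-z_i'}$ is a multiple of $1/\lceil(2/\beta_2)^N\rceil$. Then $|\mathcal Z|\le e^{CN^2}$.

For $z'\in\mathcal Z$, let $t^*$ index a batch containing a zero entry of $z'$. The Gaussian $\gamma_{t^*}(z',\zeta)$ has variance at least $1/b$, and $\sqrt{V_t}\ge c\beta_2^{N/2}|\gamma_{t^*}(z',\zeta)|$ for all $t$. Define
$$
\Psi_{z'}(\zeta)=Cn\min\big\{1,\ 2^{-N}\|\zeta\|_2/|\gamma_{t^*}(z',\zeta)|\big\}.
$$
Given $z$ with minimum zero, round $e^{-z}$ upward to obtain $z'\in\mathcal Z$. By (3) and Lemma D.1,
$$
|F(z)[k]-F(z')[k]|\le\Psi_{z'}(\zeta_k). \tag{6}
$$
When $z$ is the shifted $\tilde z_r$, Lemma A.3 and $\eta_{t+1}/\eta_t\to1$ give in the same way
$$
|U_r[k]-F(z')[k]|\le\Psi_{z'}(\zeta_k)+o(1). \tag{7}
$$

Using $\min\{1,s\}\le\sqrt s$ and Hölder's inequality,
$$
\mathbb E\big[\sqrt b\,|\zeta[j]|\,\Psi_{z'}(\zeta)\big]\le N^C2^{-N/2}\le N^{-7}.
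$$
In particular, (6) gives $\|a(z)-a(z')\|_\infty\le N^{-7}$.

Both $\sqrt b\,\zeta_k[j]F(z')[k]$ and $\sqrt b\,|\zeta_k[j]|\Psi_{z'}(\zeta_k)$ are bounded by $CN|\zeta_k[j]|$, and each is i.i.d. over $k$. Average them with weights $\sigma_k/\|\sigma\|_1$. By the sub-Gaussian Hoeffding inequality and Assumption 2.2, each average deviates from its mean by more than $s$ with probability at most $2\exp(-cs^2N^{16})$. With $s=CN^{-7}$, we can take a union bound over $z',j,\pi,y$.

Finally, $(z_{r+1}-z_r)[j]/h_r$ is the same weighted average of $\sqrt b\,\zeta_k[j]U_r[k]$. So (6) and (7) give the two claims. ∎

### A.3 Proof of Theorem 3.1

We work on the event of Lemma A.4.

*Step 1: the loss vanishes.* The map $-\log|\ell'|$ is increasing and $1$-Lipschitz. So if $z_r[j]\le\min z_r+1$, then (4) gives $a_j(\tilde z_r)\ge a_*/e$. All other margins move by $o(1)$ in one epoch. Hence $\min z_{r+1}\ge\min z_r+a_*h_r/4$ for large $r$, which proves (a).

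It follows that $\tilde z_r-z_r\to0$. Since $a$ is bounded and each $\log a_j$ is Lipschitz, for large $r$ we have
$$
\|z_{r+1}-z_r-h_ra(z_r)\|_\infty\le2\delta_Nh_r. \tag{8}
$$

*Step 2: the margins come close to each other.* The function $W$ has bounded Hessian and $\|\nabla W\|_1\le2$. By (8) and Lemma A.2(a),
$$
W(z_{r+1})-W(z_r)\le h_r\big(-\kappa N^{-2}(1-e^{-\operatorname{osc}z_r/2})^2+4\delta_N+o(1)\big).
$$
Since $W\ge0$ and $\sum h_r=\infty$, we have $\operatorname{osc}z_r\le CN^{-5/2}$ infinitely often.

*Step 3: they stay close.* Write $z^\perp$ for the projection of $z$ onto $\mathbf 1^\perp$, and let $\mathcal B=\{z\perp\mathbf 1:\|z\|_2\le N^{-3/2}\}$. By Step 2, $\|z_r^\perp\|_2\le CN^{-2}$ infinitely often.

For small $h$, Lemma A.2(b) shows that $z\mapsto z+h\,a(z)^\perp$ is $(1-\mu h/2)$-Lipschitz on $\mathcal B$. This map fixes $0$, because $a(0)=a_*\mathbf 1$. So for large $r$ with $z_r^\perp\in\mathcal B$,
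$$
\|z_{r+1}^\perp\|_2\le(1-\mu h_r/2)\|z_r^\perp\|_2+2\sqrt N\delta_Nh_r .
$$
Therefore $z_r^\perp$ eventually remains in $\mathcal B$, and
$$
\limsup_r\|z_r^\perp\|_2\le4\sqrt N\delta_N/\mu\le CN^{-9/2}. \tag{9}
$$

*Step 4: proof of (b).* Let $N_k=\#\{t\in[n]:|\gamma_{tk}|<N^{-3}\}$, and let $I_k$ be the indicator of $\|\zeta_k\|_2>2\sqrt N$.

Suppose $I_k=0$. By (3), (9) and Lemma A.3, the rescaled moments are eventually within $CN^{-4}$ of their frozen values at $z=0$. At steps with $|\gamma_{tk}|\ge N^{-3}$, Lemma D.1 then bounds the error in the update by $C/N$. Hence, for every $k$,
$$
\limsup_r|U_r[k]-F^{\pi,y}[k]|^2\le C\,(n/N+nN_k+n^2I_k).
$$

The $I_k$ do not depend on $(\pi,y)$, and $\mathbb EI_k\le e^{-cN}$. By Markov's inequality, $\sum_k\sigma_k^2I_k\le\operatorname{tr}\Sigma/N^2$ with probability $1-e^{-cN}$. For fixed $(\pi,y)$, the inequality $N^s-1\le sN$ on $[0,1]$ gives
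$$
\mathbb E\,N^{\sum_k\sigma_k^2N_k}\le\exp(nN^{-2}\operatorname{tr}\Sigma)\le\exp(\operatorname{tr}\Sigma/N).
$$
There are at most $N^{2N}$ pairs $(\pi,y)$. So with probability $1-N^{-N}$, all of them satisfy $\sum_k\sigma_k^2N_k\le3N+\operatorname{tr}\Sigma/N$.

This proves the bound in (b) with $U_r$ in place of $\bar w_t$. Up to a vanishing error, $\bar w_t$ is the average of the preceding $U_r$ with weights $\eta_{rn}$, whose sum diverges. This gives (b).

*Step 5: proof of (c).* Let $b=1$. When $\min z=0$, we have $V_t\ge(1-\beta_2)\beta_2^N\min_i\zeta_k[i]^2>0$ almost surely. Lemmas A.3 and D.1 therefore give $U_r=F(\tilde z_r)+o(1)$.

By (1), $F(z)[k]$ is a signed sum of the positive terms $(1-\beta_1)\beta_1^s|\gamma_t|V_{t+s}^{-1/2}$, whose total is at most $N\Gamma$. Along a direction $\theta$ with $\|\theta\|_\infty\le1$, the logarithm of each term has first and second derivatives bounded by $2$ in absolute value. So the first two derivatives of $F(z)[k]$ along $\theta$ are at most $CN$ in absolute value. In particular, $z_{r+1}-z_r=h_r(G(z_r)+o(1))$.

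With probability $1-e^{-cN}$, we have $\sum_k\sigma_k|\xi_i[k]|\le\|\sigma\|_1$ for all $i$. Then $\varphi(s)=(G_j-a_j)(z+s\theta)$ satisfies $|\varphi|\le\delta_N$ and $|\varphi''|\le CN$. Taylor's formula at $s=\sqrt{\delta_N/N}$ gives $|\varphi'(0)|\le CN^{-3}$. Thus
$$
\|DG-Da\|_{\rm op}\le CN^{-5/2}\le\mu/2 .
$$

For small $h$, the map $z\mapsto z+hG(z)^\perp$ is therefore $(1-\mu h/4)$-Lipschitz on $\mathcal B$. It maps $\mathcal B$ into itself, since $\|G(0)^\perp\|_2\le\sqrt N\delta_N$. So $G^\perp$ has a unique zero $z^*\in\mathcal B$, and
$$
\|z_{r+1}^\perp-z^*\|_2\le(1-\mu h_r/4)\|z_r^\perp-z^*\|_2+o(h_r).
$$
Hence $z_r^\perp\to z^*$, and $\bar w_t\to w^{\pi,y}:=F(z^*)$. This vector has positive margins by Step 1, so it is nonzero. By (9) and the derivative bound, $\|F(z^*)-F(0)\|_\infty\le CN^{-7/2}\le N^{-3}$. ∎

## B Missing Proofs in Section 4

### B.1 The Family of Orders

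We choose $L_0$ large and then $\delta_0$ small. Since $\log n\ge L_0/\delta_0$, we may assume that $n$ is as large as needed in terms of $\varepsilon,\beta_1,\beta_2$. Set
$$
J=\lceil\varepsilon^{-2}\rceil,\qquad m=\lfloor n/(5J)\rfloor,\qquad S=mbL .
$$
Then $m\ge n/(10J)$, and therefore
$$
N+K\le NL/L_0\le10JS/L_0. \tag{10}
$$

Divide the examples into $J$ *stages* of $5mb$ examples each, followed by fewer than $5J$ leftover batches. A stage consists of $m$ *blocks* of five consecutive batches. Batches $1,2,4,5$ of each block are *fixed*. The other $mb$ examples of the stage form its *pool*. A balanced map $\tau$ from the pool to $[m]$ assigns them to the middle batches.

We select well-separated maps by the Gilbert–Varshamov argument. There are at least $(m/4)^{mb}$ balanced maps, since the balanced type is the most numerous of at most $4^{mb}$ types. At most $2^{mb}m^{mb/2}$ maps agree with a given one on more than half of the pool. Moreover, $\sqrt m/8\ge2^L$ for small $\delta_0$. Greedy selection thus gives a set $\mathcal C$ of $2^S$ balanced maps, any two of which agree on at most half of the pool.

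Let $\Pi$ consist of the orders that use a member of $\mathcal C$ in each stage. Then $|\Pi|=2^{JS}\le2^{NL}$.

Fix a stage and the labels. Let $F^\tau\in\mathbb R^H$ be obtained by applying $f$, in each coordinate, to the $5m$ batch sums of this stage, viewed as a cycle of their own. Let $p_{tk}^\tau$ be the corresponding coefficients in (1).

**Lemma B.1 (Separation).** For distinct $\tau,\tau'\in\mathcal C$ and each coordinate $k$, with probability at least $1-e^{-cm}$,
$$
\sum_{t\text{ fixed}}(p_{tk}^\tau-p_{tk}^{\tau'})^2\ge cm. \tag{11}
$$

*Proof.* We drop $k$ and use primes for quantities under $\tau'$. Let $\chi_i,\chi_i'$ be the normalized middle batch sums of block $i$. They are standard Gaussians with correlation $|\tau^{-1}(i)\cap\tau'^{-1}(i)|/b$. These correlations sum to at most $m/2$, so at least $m/3$ of them lie in $[0,3/4]$.

Among those blocks, let $I$ be the set whose four fixed batches all have $|\gamma_t|\ge1$. The set $I$ is independent of the pool, and $|I|\ge cm$ with probability $1-e^{-cm}$.

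Put $d_i=\min\{1,\big||\chi_i|-|\chi_i'|\big|\}$. Given $I$, the sum $\sum_{i\in I}d_i$ has mean at least $c|I|$. It is a $2\sqrt m$-Lipschitz function of the Gaussian pool entries. By Gaussian concentration, $\sum_{i\in I}d_i\ge cm$ with probability $1-e^{-cm}$.

Also with probability $1-e^{-cm}$, we have $\sum_tV_t=\sum_t\gamma_t^2\le10m$ under both maps. Then at most $20m/\Lambda$ blocks contain a position with $\max\{V_t,V_t'\}>\Lambda$. Remove these blocks from $I$. For a large enough constant $\Lambda$, we still have $\sum_{i\in I}d_i\ge cm$.

Take $i\in I$ and number its positions $1,\dots,5$. Let $\Delta_i$ be the largest value of $|p_t-p_t'|$ over $t\in\{1,2,4,5\}$. At these positions $\gamma_t=\gamma'_t$ and $|\gamma_t|\ge1$, so $|P_t-P_t'|\le\Delta_i$. The identity
$$
P_t-\beta_1P_{t+1}=(1-\beta_1)V_t^{-1/2}
$$
and the bound $V_t,V_t'\le\Lambda$ give $|V_t-V_t'|\le C\Delta_i$ for $t=1$ and $t=4$. Next,
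$$
V_4-\beta_2^3V_1=(1-\beta_2)(\gamma_4^2+\beta_2\chi_i^2+\beta_2^2\gamma_2^2).
$$
Subtracting the primed version gives $d_i^2\le|\chi_i^2-\chi_i'^2|\le C\Delta_i$. By Jensen's inequality, $\sum_{i\in I}\Delta_i^2\ge c\sum_{i\in I}d_i^4\ge cm$. ∎

**Lemma B.2 (One stage).** There is $c_0=c_0(\beta_1,\beta_2)>0$ such that, with $A_0=c_0\sqrt{mS}$, the following holds with probability at least $1-2e^{-N}$. For all stages, all labels, all unit vectors $r\in\mathbb R^H$ and all $u$ as in Proposition 4.2,
$$
\max_{\tau\in\mathcal C}\|F^\tau\|_2\le CA_0,\qquad\max_{\tau\in\mathcal C}\langle r,F^\tau/A_0-u\rangle\ge-C\varepsilon .
$$

*Proof.* First fix the stage, the labels and $r$.

*Simultaneous separation.* Let $s=C_1bL$, where $C_1$ is a large integer depending only on $\beta_1,\beta_2$. By (10) we may assume $K\le S$, so $K/s\le m$. The coordinates are independent. So the probability that some pair in $\mathcal C$ violates (11) in $s$ or more coordinates of $H$ is at most
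$$
4^S(eK/s)^se^{-cms}\le4^S(em\,e^{-cm})^s\le e^{-S}.
$$

*A Bernoulli process.* Let $\vartheta=\varepsilon/\sqrt{2s}$. Obtain $r'$ from $r$ by setting to zero the entries larger than $\vartheta$ in absolute value. Using (1), write $\langle r,F^\tau\rangle=X_\tau+Y_\tau$, where
$$
X_\tau=\sum_{t\text{ fixed}}\ \sum_{k\in H}\operatorname{sign}(\gamma_{tk})\,r'_k\,p^\tau_{tk}
$$
and $Y_\tau$ contains the remaining terms. By Lemma D.2(a), $\mathbb P(Y_\tau<-\varepsilon A_0)\le e^{-c\varepsilon^2S}$ for each $\tau$. By Markov's inequality, with probability $1-2e^{-c\varepsilon^2S}$, the set $\mathcal C'=\{\tau:Y_\tau\ge-\varepsilon A_0\}$ contains at least half of $\mathcal C$.

Condition on the pool, on the magnitudes of the fixed batch sums, and on those of their signs that do not occur in $X_\tau$. This determines all $p_{tk}^\tau$, all $Y_\tau$, and whether the two good events above hold. Suppose they do. The signs in $X_\tau$ are still independent and uniform.

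Suppose $\|r'\|_2\ge\varepsilon$. The coefficient arrays $(r_k'p_{tk}^\tau)$ then have pairwise squared distances at least
$$
cm(\|r'\|_2^2-s\vartheta^2)\ge cm\|r'\|_2^2/2 ,
$$
and their entries are at most $\Gamma\|r'\|_2/\sqrt{2s}$ in absolute value. Lemma D.3(a) gives
$$
\mathbb E\max_{\tau\in\mathcal C'}X_\tau\ge c\|r'\|_2\min\{\sqrt{mS},\,m\sqrt s\}\ge c_0\sqrt{mS}\,\|r'\|_2 ,
$$
because $m\sqrt s=\sqrt{C_1mS}$. This defines $c_0$, which does not depend on $\varepsilon$.

If $\|r'\|_2<\varepsilon$, the expectation is still nonnegative. In both cases it is at least $A_0(\|r'\|_2-\varepsilon)$. The arrays have Euclidean norm at most $2\Gamma\sqrt m$, so Lemma D.3(b) applies. Altogether, with probability $1-Ce^{-c\varepsilon^2S}$,
$$
\max_{\tau\in\mathcal C}\langle r,F^\tau\rangle\ge A_0(\|r'\|_2-3\varepsilon). \tag{12}
$$

For small $\delta_0$, every admissible $u$ has $\|u\|_\infty\le\varepsilon\vartheta$. Since $\|r-r'\|_1\le1/\vartheta$, we get $\langle r,u\rangle\le\|r'\|_2+\varepsilon$. So (12) implies $\max_\tau\langle r,F^\tau/A_0-u\rangle\ge-4\varepsilon$ for all these $u$ at once.

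*Union bounds.* Apply (12) to all $J$ stages, all $2^N$ labelings, and an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^K$ points. By (10), the total failure probability is at most $e^{-N}$ for large $L_0$.

Similarly, Lemma D.2(b) with $\lambda=3S$ gives $\|F^\tau\|_2^2\le Cm(K+S)\le CA_0^2$ for all stages, labels and $\tau$, with failure probability at most $e^{-N}$. This bound extends the inequality from the net to all unit vectors, at a cost of $C\varepsilon$. ∎

**Lemma B.3 (Joining the stages).** For $\pi\in\Pi$, let $F_1,\dots,F_J$ be its stage vectors, and let $R=F_H^{\pi,y}-\sum_jF_j$. With probability at least $1-e^{-N}$, we have $\|R\|_2^2\le CnNL/\log n$ for all $\pi\in\Pi$ and all $y$.

*Proof.* Fix $\pi,y,k$ and let $N_k=\#\{t:|\gamma_{tk}|<n^{-2}\}$. Suppose first that $\max_t|\gamma_{tk}|\le n^2$.

At the $t$-th position of a stage, the full cycle and the cycle of that stage share their last $t$ inputs. So their values of $M$, and of $\sqrt V$, differ by at most $2n^2\beta_2^{t/2}$. If the current input has magnitude at least $n^{-2}$, Lemma D.1 bounds the difference of the updates by $C\min\{1,n^4\beta_2^{t/2}\}$. Summing, and including the leftover batches,
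$$
|R[k]|\le CJ\log n+2\Gamma N_k .
$$
For large $n$ this gives $\frac{\log n}nR[k]^2\le C(1+N_k\log n)$.

The event $\max_t|\gamma_{tk}|>n^2$ has probability at most $2ne^{-n^4/2}$, and we always have $|R[k]|\le2\Gamma n$. Hence, for small $c$,
$$
\mathbb E\exp\Big(c\,\frac{\log n}nR[k]^2\Big)\le e\,(1+n^{-1})^n+2ne^{-n^4/2}\,n^n\le e^3 .
$$
By independence over $k$, we have $c\frac{\log n}n\|R\|_2^2\le3K+3NL$ with probability $1-e^{-3NL}$. Now use $K\le NL$ and a union bound over at most $2^{NL+N}$ pairs $(\pi,y)$. ∎

### B.2 Proof of Proposition 4.2

We use the greedy rule of Blackwell (1956). Fix $y$ and $u$, and let $E_j=\sum_{i\le j}(F_i/A_0-u)$, with $E_0=0$. In stage $j$, choose $\tau$ by Lemma B.2 with $r=-E_{j-1}/\|E_{j-1}\|_2$, or arbitrarily if $E_{j-1}=0$. Then
$$
\|E_j\|_2^2\le\|E_{j-1}\|_2^2+C\varepsilon\|E_{j-1}\|_2+C .
$$
So $E^*=\max_j\|E_j\|_2$ satisfies $(E^*)^2\le C\varepsilon JE^*+CJ$. This gives $E^*\le C\varepsilon J+C\sqrt J\le C\varepsilon J$.

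Put $A=JA_0=c_0Jm\sqrt{bL}\ge\frac{c_0}{10}\sqrt{nNL}$. By Lemma B.3, the resulting order satisfies
$$
\|F_H^{\pi,y}/A-u\|_2\le\|E_J\|_2/J+C/\sqrt{\log n}\le C\varepsilon. \qquad∎
$$

### B.3 Proof of Theorem 4.1

Let $\varepsilon'\in(0,1)$ be chosen below, and take $L_0,\delta_0$ from Proposition 4.2 at accuracy $\varepsilon'$. Set
$$
H=\{k:\sigma_k>\varepsilon'\},\qquad L=\Big\lceil\frac{L_0}{\varepsilon'^2}\Big(1+\frac{\operatorname{tr}\Sigma}N\Big)\Big\rceil,\qquad\delta=\frac{\delta_0\varepsilon'^2}{2L_0}.
$$
Since $K\le\operatorname{tr}\Sigma/\varepsilon'^2$, the hypotheses give $L_0(1+K/N)\le L\le\delta_0\log n$ and $\|u\|_\infty^2\le\delta_0/(bL)$. So Proposition 4.2 provides $\pi\in\Pi$ with $\|F_H^{\pi,y}/A-u_H\|_2\le C\varepsilon'$. Also,
$$
n(N+\operatorname{tr}\Sigma)\le\varepsilon'^2nNL\le C\varepsilon'^2A^2. \tag{13}
$$

Apply Lemma D.2(b) to the coordinates outside $H$, with $\lambda=3NL$. With probability $1-e^{-N}$, all $\pi\in\Pi$ and all $y$ satisfy
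$$
\|F^{\pi,y}_{H^c}\|_\Sigma^2\le Cn(\operatorname{tr}\Sigma+\varepsilon'^2NL)\le C\varepsilon'^2A^2 .
$$
Moreover, $\|u_{H^c}\|_\Sigma\le\varepsilon'$. Combining these bounds with Theorem 3.1(b) and (13) gives
$$
\limsup_t\|\bar w_t/A-u\|_\Sigma\le C\varepsilon' .
$$
Choose $\varepsilon'$ so that $C\varepsilon'\le\varepsilon^2$. Since $\|u\|_\Sigma\ge\varepsilon$, we obtain $\limsup_t\operatorname{dis}(w_t,u)\le\frac1\pi\arcsin\varepsilon\le\varepsilon$. Loss convergence is Theorem 3.1(a). ∎

## C Missing Proofs in Section 5

**Proof of Theorem 5.1.** We may assume $\operatorname{tr}\Sigma\ge C'N\log n$ for a large constant $C'$, since otherwise the claim is trivial. There are at most $n^{2N}$ pairs $(\pi,y)$. Apply Lemma D.2(a) with $r=\Sigma u$, for which $\|r\|_2\le\|u\|_\Sigma$, and apply Lemma D.2(c). With probability $1-e^{-cN}$, all pairs satisfy
$$
|\langle u,F^{\pi,y}\rangle_\Sigma|\le C\sqrt{nN\log n}\,\|u\|_\Sigma,\qquad\|F^{\pi,y}\|_\Sigma\ge c\sqrt{n\operatorname{tr}\Sigma}.
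$$
By Theorem 3.1(b), eventually
$$
\|\bar w_t-F^{\pi,y}\|_\Sigma\le C\sqrt{nN}+C\sqrt{n\operatorname{tr}\Sigma/N}\le\tfrac12\|F^{\pi,y}\|_\Sigma .
$$
Therefore
$$
\limsup_t\frac{|\langle w_t,u\rangle_\Sigma|}{\|w_t\|_\Sigma\|u\|_\Sigma}\le C\sqrt{\frac{N\log n}{\operatorname{tr}\Sigma}}+\frac C{\sqrt N}.
$$
The claim follows from $|\frac1\pi\arccos s-\frac12|\le|s|/2$. ∎

## D Technical Lemmas

**Lemma D.1.** For a bounded real sequence $(g_s)_{s\ge0}$, let $M=(1-\beta_1)\sum_s\beta_1^sg_s$ and $V=(1-\beta_2)\sum_s\beta_2^sg_s^2$. Then $|M|\le\Gamma\sqrt V$. Suppose $(M',V')$ comes from another such sequence, $V>0$, and both $|M-M'|$ and $|\sqrt V-\sqrt{V'}|$ are at most $\rho$. Then
$$
\Big|\frac{M'}{\sqrt{V'}}-\frac M{\sqrt V}\Big|\le\min\Big\{2\Gamma,\ \frac{(1+\Gamma)\rho}{\sqrt V}\Big\}.
$$

*Proof.* The first claim follows from $|g_s|\le\beta_2^{-s/2}\sqrt{V/(1-\beta_2)}$. For the second, write the difference as $\frac{M'-M}{\sqrt V}+\frac{M'}{\sqrt{V'}}\cdot\frac{\sqrt V-\sqrt{V'}}{\sqrt V}$. ∎

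**Lemma D.2.** Let $\gamma_{tk}$, $t\in[q]$, be independent standard Gaussians, and let $F[k]=\sum_t\operatorname{sign}(\gamma_{tk})p_{tk}$ as in (1).

(a) If $Y$ is the sum of $r_k\operatorname{sign}(\gamma_{tk})p_{tk}$ over any fixed set of pairs $(t,k)$, then $\mathbb P(\pm Y>\lambda)\le\exp\big(-\lambda^2/(2q\Gamma^2\|r\|_2^2)\big)$.

(b) If $0\le s_k\le s$, then $\sum_ks_k^2F[k]^2\le2q\Gamma^2\big(\sum_ks_k^2+2s^2\lambda\big)$ with probability at least $1-e^{-\lambda}$.

(c) $\|F\|_\Sigma^2\ge cq\operatorname{tr}\Sigma$ with probability at least $1-e^{-c\operatorname{tr}\Sigma}$.

*Proof.* Given the magnitudes, the signs are independent and uniform, and $0\le p_{tk}\le\Gamma$. This gives (a), and also $\mathbb Ee^{\lambda F[k]}\le e^{\lambda^2q\Gamma^2/2}$. Integrating the latter bound against a Gaussian $\lambda$ gives
$$
\mathbb E\exp\Big(\frac{s_k^2F[k]^2}{4q\Gamma^2s^2}\Big)\le\Big(1-\frac{s_k^2}{2s^2}\Big)^{-1/2}\le e^{s_k^2/(2s^2)} .
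$$
Part (b) follows from independence and Markov's inequality.

For (c), we have $p_{tk}\ge c$ on the event $\{|\gamma_{tk}|\ge1,\ V_t\le10\}$, which has probability at least $0.2$. So $\mathbb EF[k]^2\ge cq$, while $\mathbb EF[k]^4\le3q^2\Gamma^4$. The Paley–Zygmund inequality gives $\mathbb P(F[k]^2\ge cq)\ge c$. Now apply the Chernoff bound to the indicators of these independent events, with weights $\sigma_k^2\le1$. ∎

**Lemma D.3 (Bernoulli processes).** Let $T$ be a finite subset of a Euclidean space, let $\epsilon_i$ be independent uniform signs, and let $Z=\max_{t\in T}\sum_i\epsilon_it_i$. The following hold with universal constants.

(a) (Sudakov minoration; Talagrand, 2014, Chapter 5.) If $\|t-t'\|_2\ge\alpha$ for all distinct $t,t'\in T$, and $\|t\|_\infty\le\rho$ for all $t\in T$, then $\mathbb EZ\ge c\min\{\alpha\sqrt{\log|T|},\ \alpha^2/\rho\}$.

(b) (Concentration; Talagrand, 1988.) If $\|t\|_2\le\rho$ for all $t\in T$, then $\mathbb P(|Z-\mathbb EZ|\ge\lambda)\le Ce^{-c\lambda^2/\rho^2}$ for all $\lambda>0$.
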